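# Limits of CoSaMP in Terms of Restricted Isometry Constants: The Threshold of Order 4s Lies Between 5/7 and 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Xia and Liu proved that Compressive Sampling Matching Pursuit (CoSaMP) recovers all $s$-sparse signals when the restricted isometry constant (RIC) satisfies $\delta_{4s}<0.5$. Zhao and Luo later reached $0.5102$. In this paper, we show that for real matrices the best constant valid for all $s$ is at least $5/7\approx0.714$ and is smaller than $3/4$. For every sufficiently large $s$, we construct a matrix whose RICs of all orders are below $3/4$ and on which CoSaMP, started from zero with noiseless data, stalls at a wrong vector. No such stall is possible when $\delta_{4s}<\sqrt5/3\approx0.745$. We also prove linear convergence when $\delta_{4s}<5/7$, up to an error proportional to the perturbation of the measurements.

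## I. Introduction

Compressed sensing seeks to reconstruct an $s$-sparse vector $x\in\mathbb R^N$ from measurements $y=\Phi x$, where $\Phi\in\mathbb R^{m\times N}$. Uniform guarantees are usually expressed through the RICs $\delta_k$ of $\Phi$ [1]. For $\ell_1$ minimization the best conditions are known: Cai and Zhang [2] proved that $\delta_{ts}<\sqrt{(t-1)/t}$ is sufficient and sharp for $t\ge4/3$.

Much less is known for the CoSaMP algorithm of Needell and Tropp [3]. Their condition $\delta_{4s}\le0.1$ was relaxed to $\delta_{4s}<0.3843$ by Foucart [4], to $0.4782$ by Foucart and Rauhut [5], and to $0.5$ by Song, Xia and Liu [6]. The last authors asked whether greedy pursuits admit sharp bounds like those of [2]. Zhao and Luo [7] obtained $0.5102$ from a tight inequality for hard thresholding, which also follows from Shen and Li [8]. They left the optimal constant open and suggested that little room for improvement remains. To our knowledge, $0.5102$ is the best published guarantee, and no counterexample limiting the constant of order $4s$ has been published.

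Let $\delta^\star$ be the supremum of the numbers $\delta$ such that, for every $s$ and every real $\Phi$ with $\delta_{4s}<\delta$, the CoSaMP iterates for $y=\Phi x$ converge to $x$ for all $s$-sparse $x$. We prove that
$$5/7\le\delta^\star<3/4 .$$
Thus the constant of [6] can be raised by more than $0.21$, but not by $0.25$. The upper bound comes from a wrong fixed point. We also show that no wrong fixed point can lower this bound by $0.005$. We do not determine $\delta^\star$ exactly.

Section II gives the notation and two elementary lemmas. Section III constructs the counterexample and shows that it is nearly optimal among fixed points. Section IV proves convergence, and Section V concludes. The computational lemmas are proved in the Appendix.

## II. Preliminaries

All vectors are real, and $\|\cdot\|$ denotes the Euclidean or operator norm. For an index set $T$, we write $\overline T$ for its complement, $\mathbf 1_T$ for its indicator vector, and $x_T$ for $x$ with the entries outside $T$ set to zero. Let $S$ index $s$ largest entries of $x$ in magnitude. As in [6], we use the model
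$$y=\Phi x+e=\Phi x_S+e',\qquad e'=\Phi x_{\overline S}+e. \tag{1}$$

**Algorithm (CoSaMP).** Start from $S^0=\emptyset$ and $x^0=0$. For $n=1,2,\dots$:

1. Let $\Delta S$ index $2s$ largest entries in magnitude of $\Phi^*(y-\Phi x^{n-1})$.
2. Put $\tilde S^n=S^{n-1}\cup\Delta S$.
3. Let $\tilde x^n$ minimize $\|y-\Phi z\|$ over the vectors $z$ supported in $\tilde S^n$.
4. Let $S^n\subseteq\tilde S^n$ index $s$ largest entries in magnitude of $\tilde x^n$.
5. Put $x^n=(\tilde x^n)_{S^n}$.

Ties may be broken arbitrarily. Steps 1 and 2 are called identification, and step 4 is called pruning.

**Definition 1 ([1]).** The RIC $\delta_k$ is the least $\delta\ge0$ such that $(1-\delta)\|b\|^2\le\|\Phi b\|^2\le(1+\delta)\|b\|^2$ for all $k$-sparse $b$.

The iterates do not change when $\Phi$, $y$, $e'$ are replaced by
$$\Psi=\sqrt c\,\Phi,\qquad \hat y=\sqrt c\,y,\qquad \eta=\sqrt c\,e'$$
with $c>0$. We will choose $c$ to simplify the coefficients.

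Fix an iteration $n$. Put $T=\tilde S^n$, $z=\tilde x^n$ and $U=S\cup T$, so that $|U|\le4s$. Let $G$ be the symmetric operator $b\mapsto(\Psi^*\Psi b)_U$ on vectors supported in $U$. Define
$$d=x_S-x^{n-1},\qquad h=x_S-z,\qquad v=z-x^{n-1}=d-h,$$
$$g=(\Psi^*(\hat y-\Psi x^{n-1}))_U,\qquad r=(\Psi^*(\hat y-\Psi z))_U,\qquad w=g-r=Gv.$$
The vector $v$ is supported in $T$, so the normal equations of step 3 give
$$r_T=0,\qquad g_T=w_T,\qquad\langle r,v\rangle=0. \tag{2}$$

We divide $U$ into five sets.

| Set | Meaning |
|---|---|
| $M=S\setminus T$ | correct indices missed by identification |
| $K=S\cap S^n$ | correct indices kept by pruning |
| $D=(S\cap T)\setminus S^n$ | correct indices dropped by pruning |
| $B=S^n\setminus S$ | wrong indices kept by pruning |
| $W=T\setminus(S\cup S^n)$ | wrong indices dropped by pruning |

Note that $h=-z$ on $B\cup W$. Let $\mu=|M|/s\in[0,1]$.

**Lemma 1 (Quadratic form of the isometry condition).** For $b$ supported in $U$,
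$$2c\langle b,Gb\rangle-\|Gb\|^2\ge c^2(1-\delta_{4s}^2)\|b\|^2 .$$

*Proof.* Expand $\|Gb-cb\|^2\le c^2\delta_{4s}^2\|b\|^2$. ∎

**Lemma 2 (Counting).** In every iteration,
$$\|g_M\|^2\le\frac{\mu}{1+\mu}\|w_{B\cup W}\|^2,\qquad \|z_D\|^2\le(1-\mu)\|z_B\|^2 .$$

*Proof.* The set $\Delta S\setminus S$ lies in $B\cup W$ and has at least $2s-(s-|M|)=s+|M|$ elements. Each entry of $g$ on it is at least as large in magnitude as each entry on $M$. With (2), this gives the first bound.

Since $|S^n|=|S|$, we have $|B|=|D|+|M|\le s$, and hence $|D|\le(1-\mu)|B|$. Each entry of $z$ on $B$ is at least as large in magnitude as each entry on $D$. This gives the second bound. ∎

**Remark 1.** Comparing selected and rejected entries is standard [6], [8], [9]. The point here is that the same $\mu$ appears in both bounds. Identification is weakest at $\mu=1$ and pruning is weakest at $\mu=0$, so their worst cases cannot occur together.

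## III. Wrong Fixed Points

Gram matrices that are low-rank perturbations of a multiple of the identity have provided counterexamples for $\ell_1$ minimization [2], [10] and orthogonal matching pursuit [11]. We follow this approach with a perturbation of rank two. Two further tasks arise for CoSaMP: both selection steps must be misled, and the bad state must be reached from $x^0=0$.

The first task reduces to four dimensions. Equip $\mathbb R^4$ with the inner product
$$[p,q]=2p_1q_1+3p_2q_2+5p_3q_3+7p_4q_4 .$$
The next lemma is proved in Appendix A.

**Lemma 3 (A four-dimensional example).** There exist $\delta_0\in(0,3/4)$, a $4\times4$ matrix $\Gamma$ that is self-adjoint for $[\cdot,\cdot]$ with eigenvalues $1\pm\delta_0$, and $\bar x=(\bar x_1,\bar x_2,0,0)$ with $\bar x_1\bar x_2\neq0$, with the following property. Define $\bar z$ and $\bar g$ by
$$\bar z_1=0,\qquad(\Gamma(\bar x-\bar z))_k=0\quad(k=2,3,4),\qquad \bar g=\Gamma\big(\bar x-(0,0,\bar z_3,0)\big).$$
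Then
$$|\bar z_3|>\max(|\bar z_2|,|\bar z_4|),\qquad\min(|\bar g_2|,|\bar g_4|)>\max(|\bar g_1|,|\bar g_3|). \tag{3}$$

We can now give the counterexample.

**Theorem 1.** There is a constant $\delta_1<3/4$ such that the following holds for all sufficiently large $s$. There are a square matrix $\Phi$ with unit-norm columns and $\|\Phi^*\Phi-I\|\le\delta_1$, and a vector $x$ with exactly $s$ nonzero entries, such that CoSaMP with $y=\Phi x$ and $x^0=0$ satisfies
$$x^n=x^2\ne x,\qquad |S^n\cap\operatorname{supp}(x)|=2\qquad\text{for all }n\ge2 .$$
This holds for every way of breaking ties.

*Proof.* Fix $\delta_1\in(\delta_0,3/4)$.

*Step 1: replacing coordinates by blocks.* Take disjoint sets with
$$|I_1|=\lfloor2s/5\rfloor,\quad |I_2|=s-2-|I_1|,\quad |I_3|=s-2,\quad |I_4|=2s-|I_2| .$$
Their sizes divided by $s$ tend to $\omega=(2,3,5,7)/5$. The matrix $H=(\Gamma-I)\operatorname{diag}(\omega)^{-1}$ is symmetric. Let $A_0$ have unit diagonal and entries $H_{kl}/s$ at the positions $i\neq j$ with $i\in I_k$, $j\in I_l$.

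On vectors that are constant on each block, $A_0$ acts as the $4\times4$ matrix
$$I+H\operatorname{diag}(|I_k|/s)-\operatorname{diag}(H_{kk})/s,$$
which tends to $\Gamma$. On vectors supported in $I_k$ with zero sum, it acts as multiplication by $1-H_{kk}/s$. Hence $\|A_0-I\|\to\delta_0$. Extend $A_0$ by the identity on a further set $Z$ of $s$ indices and on two more indices $\alpha,\beta$.

Let $x'$ equal $\bar x_k$ on $I_k$ and zero elsewhere. Put
$$S^\circ=\{\alpha,\beta\}\cup I_3,\qquad T^\circ=S^\circ\cup I_2\cup I_4 .$$
For a positive definite matrix $A$, let $z'$ be the unique vector supported in $T^\circ$ with $(A(x'-z'))_{T^\circ}=0$. Consider three properties:

- (a) $\|A-I\|<\delta_1$.
- (b) Every entry of $z'$ on $I_3$ is strictly larger in magnitude than every entry on $I_2\cup I_4$.
- (c) Every entry of $A(x'-z'_{S^\circ})$ on $I_2\cup I_4$ is strictly larger in magnitude than every entry outside this set.

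For $A=A_0$, the vectors in (b) and (c) vanish on $Z\cup\{\alpha,\beta\}$ and are constant on each block. Their values on the blocks tend to $\bar z$ and $\bar g$. By (3), all three properties hold for $A_0$ when $s$ is large. Fix such an $s$. The properties then hold for all symmetric $A$ near $A_0$.

*Step 2: a small perturbation.* Split $I_2\cup I_3\cup I_4$ into sets $J$ and $J'$ with $|J|=s-1$ and $|J'|=2s-1$. Let $u_\alpha,u_\beta$ be the coordinate vectors of $\alpha,\beta$. For $t>0$, define
$$A_1=A_0+t(u_\alpha\mathbf 1_{J\cup Z}^*+\mathbf 1_{J\cup Z}u_\alpha^*),\qquad b=A_1\mathbf 1_J+\mathbf 1_{J'},$$
$$A=A_1+t(u_\beta b^*+bu_\beta^*).$$
Since $b_\beta=0$, the diagonal of $A$ consists of ones. Direct multiplication gives
$$Au_\alpha=u_\alpha+t\mathbf 1_{J\cup Z}+t^2(s-1)u_\beta, \tag{4}$$
$$A(u_\beta-t\mathbf 1_J)=t\mathbf 1_{J'}+(1-t^2\langle b,\mathbf 1_J\rangle)u_\beta. \tag{5}$$
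Fix $t<1/s$ so small that (a)–(c) hold and the coefficient of $u_\beta$ in (5) is positive. Set
$$\Phi=A^{1/2},\qquad x=L^2u_\alpha+Lu_\beta+x'.$$
Then $\Phi$ has unit-norm columns and $x$ has $s$ nonzero entries. We take $L$ large. The $O(\cdot)$ terms below refer to $L\to\infty$ with $s,t$ fixed.

*Step 3: the iterations.* The first correlation vector is $Ax=L^2Au_\alpha+O(L)$. By (4), $\tilde S^1=\{\alpha\}\cup J\cup Z$. The right side of (5) vanishes on $\tilde S^1$, so the least squares solution for the data $\Phi u_\beta$ on this set is $t\mathbf 1_J$. By linearity,
$$\tilde x^1=L^2u_\alpha+tL\mathbf 1_J+O(1).$$
Consequently $S^1=\{\alpha\}\cup J$ and $x-x^1=L(u_\beta-t\mathbf 1_J)+O(1)$.

By (5), the second iteration selects $\Delta S=J'\cup\{\beta\}$. Thus $\tilde S^2=T^\circ$ and $\tilde x^2=L^2u_\alpha+Lu_\beta+z'$. By (b), we get $S^2=S^\circ$, and therefore $x-x^2=x'-z'_{S^\circ}$.

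By (c), the third iteration selects $\Delta S=I_2\cup I_4$. Hence $\tilde S^3=T^\circ$ again, and all later iterations repeat. Every selection was made with a strict gap. Finally, $S^\circ\cap\operatorname{supp}(x)=\{\alpha,\beta\}$. ∎

**Remark 2.** The example can be made highly underdetermined. For $N'\ge4s$, there are $m'\times N'$ matrices $\Phi'$ with entries $\pm1/\sqrt{m'}$, $\delta_{4s}\le\delta_1$ and $m'=O(s\log(N'/s))$ [12]. Replace $\Phi$ by $\operatorname{diag}(\Phi,\Phi')$ and pad $x$ with zeros. Then $\delta_{4s}\le\delta_1$ still holds. The new columns have zero correlation with every residual, so they are never selected.

**Remark 3.** The square matrix of Theorem 1 has RICs below $3/4$ at all orders. Raising the order therefore cannot bring the guarantee for CoSaMP up to $3/4$. In contrast, the bound of [2] for $\ell_1$ minimization is $\sqrt3/2\approx0.866$ at order $4s$ and tends to one as the order grows.

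Next we show that a different fixed point could do only slightly better. Take $c=3/2$ and define
$$F(b)=3\langle b,Gb\rangle-\|Gb\|^2-\|b\|^2 .$$
The following lemma is proved in Appendix B.

**Lemma 4 (Inequality at a fixed point).** Suppose that $e'=0$ and $x^n=x^{n-1}$. With $a=\max(2.1-1.6\mu,\ 0.85)$,
$$(a-0.81)F(h)+F(0.9h-v)\le0 .$$

**Theorem 2.** Let $\delta_{4s}<\sqrt5/3$, let $x$ be $s$-sparse, and let $y=\Phi x$. If CoSaMP gives $x^n=x^{n-1}$, then $x^n=x$.

*Proof.* We have $\frac94(1-\delta_{4s}^2)>1$, so $F$ is positive definite by Lemma 1. Since $a>0.81$, Lemma 4 forces $h=v=0$. Thus $x-x^{n-1}=h+v=0$. ∎

Theorems 1 and 2 locate the first appearance of wrong fixed points between $0.745$ and $0.75$.

## IV. Convergence of CoSaMP

The analyses in [3]–[7] bound the steps separately and multiply the bounds to obtain a contraction of $\|x_S-x^n\|$. We estimate a whole iteration at once and use a different measure of progress. It contains the residual energy, which Jain, Tewari and Dhillon [13] used for two-stage thresholding. The technique of adding quadratic inequalities with suitable multipliers is borrowed from the analysis of first-order methods [14], [15]. Our multiplier depends on the missed fraction $\mu$.

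**Remark 4.** A change of measure is needed. Take $s=1$, $q=(12,1,-6)$ and
$$\Phi^*\Phi=1.69I-\tfrac{1.38}{181}qq^*,$$
so that all RICs are at most $0.69$. Let $x=(1,0,0)$, $y=\Phi x$ and $x^{n-1}=(0,-0.387,0)$. To four decimals, the correlations are $(0.5567,0.5596,0.5667)$, and then $\tilde x^n=(0,-0.0650,0.3899)$ and $x^n=(0,0,0.3899)$. The error $\|x-x^n\|$ grows, and $\|x_{\overline{S^n}}\|$ is unchanged. Hence, already at $0.69$, neither of the two approximation metrics of [6] has to decrease from an arbitrary sparse iterate.

From now on, let $c=7/2$ and $\delta_{4s}<5/7$. The Gram matrix of any $4s$ or fewer columns of $\Psi$ then has its eigenvalues in $[1,6]$. Define
$$V_n=5\|\hat y-\Psi x^n\|^2+\|(\Psi^*(\hat y-\Psi x^n))_{S^n\setminus S}\|^2+5\|(x_S-x^n)_S\|^2+15\|(x^n)_{\overline S}\|^2 .$$
The second term is at most $6\|\hat y-\Psi x^n\|^2$. Also, $\|\hat y-\Psi x^n\|^2\le12\|x_S-x^n\|^2+2\|\eta\|^2$. Therefore
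$$5\|x_S-x^n\|^2\le V_n\le147\|x_S-x^n\|^2+22\|\eta\|^2. \tag{6}$$

In iteration $n$, put
$$a=\frac{7+2\mu}{1+2\mu}\in[3,7].$$
With $r,v,w$ fixed, define
$$\begin{aligned}R(b)={}&a\big(7\langle b,r\rangle-\|r\|^2-6\|b\|^2\big)+4\langle r,w\rangle+24\langle b,v\rangle\\&+3\langle b,w\rangle+14\langle v,w\rangle-2\|w\|^2-12\|v\|^2.\end{aligned} \tag{7}$$
The next lemma is the main estimate. It is proved in Appendix C.

**Lemma 5 (One iteration).** If $\delta_{4s}<5/7$, then $V_n\le V_{n-1}-R(h)$ in the model (1).

**Theorem 3.** In the model (1), suppose that $\delta_{4s}<5/7$, and put $\varepsilon=(25-49\delta_{4s}^2)/4>0$. Then the CoSaMP iterates satisfy
$$\|x_S-x^n\|\le6\rho^n\|x_S\|+\tau\|e'\|,$$
where $\rho=\sqrt{1-\varepsilon/6000}<1$, $\tau=C/\varepsilon$, and $C$ is an absolute constant. If $x$ is $s$-sparse and $e=0$, then $x^n=x$ for all sufficiently large $n$.

*Proof.* By Lemma 1, for $b$ supported in $U$,
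$$E(b):=7\langle b,Gb\rangle-\|Gb\|^2-6\|b\|^2\ge\varepsilon\|b\|^2 .$$
Let $k=G^{-1}(\Psi^*\eta)_U$ and $\hat h=h+k$. The vector $\Psi k$ is an orthogonal projection of $\eta$, so $\|k\|\le\|\Psi k\|\le\|\eta\|$. Moreover, $G\hat h=r$, and (2) gives $\langle\hat h,w\rangle=\langle r,v\rangle=0$. Expanding with these identities, we obtain
$$R(\hat h)=(a-2)E(\hat h)+2E(\hat h-v)\ge\varepsilon Y^2,\qquad Y^2:=\|\hat h\|^2+\|\hat h-v\|^2. \tag{8}$$

Note that $\|\hat h\|\le Y$ and $\|v\|\le2Y$. Since $\|7G-12I\|\le30$ and $\|24I+3G\|\le42$,
$$\begin{aligned}R(\hat h)-R(h)&=\langle k,\ a(7r-12\hat h)+24v+3w\rangle+6a\|k\|^2\\&\le294\,Y\|\eta\|+42\|\eta\|^2.\end{aligned} \tag{9}$$
Below, $C_1,C_2$ denote absolute constants. Lemma 5, (8), (9) and $\varepsilon\le25/4$ give
$$V_n\le V_{n-1}-\frac\varepsilon2Y^2+\frac{C_1}\varepsilon\|\eta\|^2 .$$

We also have $\|d\|=\|\hat h+v-k\|\le3Y+\|\eta\|$. By (6), $V_{n-1}\le2646\,Y^2+316\|\eta\|^2$. Hence
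$$V_n\le\rho^2V_{n-1}+\frac{C_2}{\varepsilon}\|\eta\|^2,$$
and by recursion
$$V_n\le\rho^{2n}V_0+\frac{6000\,C_2}{\varepsilon^2}\|\eta\|^2 .$$
Applying (6) to $V_n$ and $V_0$ proves the error bound, because $\sqrt{147/5}<6$.

In the noiseless sparse case, $x^n\to x$. Each $x^n$ is determined by the pair $(\tilde S^n,S^n)$, so the sequence takes finitely many values. It therefore equals $x$ from some point on. ∎

**Remark 5.** Theorem 3 enlarges the admissible range from $0.5$ in [6] and $0.5102$ in [7] to $0.714$. We have not optimized $\rho$ and $\tau$, and the earlier estimates remain preferable for small $\delta_{4s}$. In terms of $\kappa=(1+\delta_{4s})/(1-\delta_{4s})$, the conditions of [6] and [7] read $\kappa<3$ and approximately $\kappa<3.08$. Theorem 3 shows that $\kappa<6$ is sufficient, and Theorem 1 shows that $\kappa<7$ is not.

## V. Conclusion

We have shown that the optimal RIC bound of order $4s$ for CoSaMP, uniform in $s$, lies in $[5/7,3/4)$. The upper bound persists at every higher order and for unit-norm columns. For noiseless sparse signals, wrong fixed points first appear between $\sqrt5/3$ and $3/4$. Any counterexample with $5/7\le\delta_{4s}<\sqrt5/3$ must therefore have iterates that never stall. Whether such an example exists remains open.

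## Appendix

### A. Proof of Lemma 3

Let $p=(40,18,20,7)$ and $q=(0,125,-92,50)$. Then
$$[p,q]=0,\qquad[p,p]=6515,\qquad[q,q]=106695 .$$
Let $P$ be the $[\cdot,\cdot]$-orthogonal projector onto their span. The matrix $\Gamma_\delta=(1+\delta)I-2\delta P$ is self-adjoint with eigenvalues $1\pm\delta$.

First take $\delta=3/4$, so that $\Gamma_\delta=\frac74(I-\frac67P)$. Put
$$\theta=6515/480,\qquad \bar x=(40+\theta,38,0,0).$$
The vector $\bar h=p+(\theta,0,0,0)$ satisfies $[p,\bar h]=\frac76[p,p]$ and $[q,\bar h]=0$. Thus $(I-\frac67P)\bar h=(\theta,0,0,0)$, which shows that
$$\bar z=\bar x-\bar h=(0,20,-20,-7).$$
Now $\bar x-(0,0,\bar z_3,0)=\bar h+\bar v$, where $\bar v=(0,20,0,-7)$. Since $[p,\bar v]=737$ and $[q,\bar v]=5050$,
$$\frac47\bar g=(\theta,20,0,-7)-\frac67\cdot\frac{737}{6515}\,p-\frac67\cdot\frac{5050}{106695}\,q .$$
To within $10^{-3}$ in each entry, this equals
$$(9.694,\ 13.183,\ 1.793,\ -9.707).$$
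Hence all the inequalities in (3) hold, except that $|\bar z_2|=|\bar z_3|$.

Decrease $\bar x_2$ slightly. This decreases $\bar z_2$ by the same amount, leaves $\bar z_3,\bar z_4$ unchanged, and changes $\bar g$ continuously. All of (3) now holds. Finally, $\bar z$ and $\bar g$ depend continuously on $\delta\in(0,1)$, because $\Gamma_\delta$ is positive definite for $[\cdot,\cdot]$. So (3) persists for $\Gamma=\Gamma_{\delta_0}$ with $\delta_0$ slightly below $3/4$. ∎

### B. Proof of Lemma 4

All decimals in this proof are exact, and $0.85\le a\le2.1$. Since $e'=0$, we have $r=Gh$ and $\langle h,w\rangle=\langle r,v\rangle=0$. Add $0.4\langle h,w\rangle=0$ to the expression in the lemma and expand. The result is $\sum_{i\in U}f_i$, where, omitting the index $i$,
$$f=a(3hr-r^2-h^2)+1.8(rw+hv)+3vw-w^2-v^2+0.4hw .$$
Define
$$\xi=1-\frac{1.69}{a+2.8}=\frac{a+1.11}{a+2.8},\qquad \lambda=a-\frac{0.04}{1-\xi}=\frac{1.65a-0.112}{1.69},$$
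$$\lambda'=\frac{1.25a+1.39}{a-0.04},\qquad\sigma=\frac{a(1.25a+1.39)}{3.4a-0.04-1.25a^2}.$$
These quantities and their denominators are positive on the range of $a$.

Because $x^n=x^{n-1}$, we have $v=z_{D\cup W}$. Using $r_T=0$ and completing squares gives the following bounds.

- On $K$: $f=-ah^2+0.4hw-w^2\le0$.
- On $B$: $f=-ah^2+0.4hw-w^2\le-\lambda z^2-\xi w^2$.
- On $W$, where $v=-h$: $f=-(a+2.8)h^2-2.6hw-w^2\le-\xi w^2$.
- On $D$, where $v=z$, maximize over $w$ and then over $h$:
$$f\le-(a-0.04)h^2+2.4hz+1.25z^2\le\lambda'z^2 .$$
- On $M$, where $v=0$, maximize over $h$, substitute $w=g-r$, and maximize over $r$:
$$f\le1.25ar^2+2.4rw-(1-0.04/a)w^2\le\sigma g^2 .$$

Therefore
$$\sum_{i\in U} f_i\le\lambda'\|z_D\|^2-\lambda\|z_B\|^2+\sigma\|g_M\|^2-\xi\|w_{B\cup W}\|^2 .$$
By Lemma 2, it remains to prove $(1-\mu)\lambda'\le\lambda$ and $\sigma\mu/(1+\mu)\le\xi$.

For the first inequality, use $1-\mu\le(a-0.5)/1.6$ and
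$$\begin{aligned}&1.6(1.65a-0.112)(a-0.04)-1.69(1.25a+1.39)(a-0.5)\\&\qquad=0.5275a^2-1.57765a+1.181718>0 .\end{aligned}$$
The quadratic is positive because $1.57765^2<2.49<4\cdot0.5275\cdot1.181718$.

For the second inequality, if $a=0.85$, then $\sigma<1.071<2\xi$, which suffices. Otherwise $\mu/(1+\mu)=(2.1-a)/(3.7-a)$, and the inequality follows from
$$\begin{aligned}&(a+1.11)(3.4a-0.04-1.25a^2)(3.7-a)-a(1.25a+1.39)(a+2.8)(2.1-a)\\&\quad=a(a-1.42)^2(2.5a+2.72)+0.0075a^3+0.01905a^2+(0.202392a-0.16428).\end{aligned}$$
Each of the four terms on the right is nonnegative for $a\ge0.85$. ∎

### C. Proof of Lemma 5

Put $V_*=5\|\hat y-\Psi z\|^2+5\|x_M\|^2$. We compare both $V_{n-1}$ and $V_n$ with $V_*$.

*1) Before the iteration.* The residual $\hat y-\Psi z$ is orthogonal to $\Psi v$. Together with (2), this gives
$$V_{n-1}=V_*+5\langle v,w\rangle+\sum_{i\in T}\phi_i,\qquad
\phi_i=\begin{cases}5d_i^2,&i\in S\cap T,\\15d_i^2+w_i^2,&i\in S^{n-1}\setminus S,\\0,&i\in T\setminus(S\cup S^{n-1}).\end{cases} \tag{10}$$
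In the last case $d_i=0$.

*2) After the iteration.* Let $p=z-x^n=z_{D\cup W}$. By orthogonality,
$$\|\hat y-\Psi x^n\|^2=\|\hat y-\Psi z\|^2+\langle p,Gp\rangle .$$
Both $r$ and $p$ vanish on $B$, so the new correlation vector $r+Gp$ agrees there with $-(6I-G)p$. The eigenvalues of $6I-G$ lie in $[0,5]$. Hence
$$\|(r+Gp)_B\|^2\le\|(6I-G)p\|^2\le30\|p\|^2-5\langle p,Gp\rangle .$$
It follows that
$$V_n\le V_*+\sum_{i\in T}\psi_i,\qquad
\psi_i=\begin{cases}5h_i^2,&i\in K,\\5(h_i+z_i)^2+30z_i^2,&i\in D,\\15h_i^2,&i\in B,\\30h_i^2,&i\in W.\end{cases} \tag{11}$$

Write (7) coordinatewise as $R(h)=\sum_{i\in U}R_i$. For $i\in T$, put $Q_i=R_i-5v_iw_i$. By (10) and (11),
$$V_n-V_{n-1}+R(h)\le\sum_{i\in T}(\psi_i-\phi_i+Q_i)+\sum_{i\in M}R_i. \tag{12}$$

*3) Coordinates in $T$.* We omit the index $i$. Substituting $r=0$ and $v=d-h$ gives
$$Q=-(6a+36)h^2+48hd-12d^2+9dw-6hw-2w^2 .$$
The three cases of (10) correspond to the identities
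$$Q-5d^2+(6a-12)h^2=-\tfrac18(4w-9d+6h)^2-\tfrac18(348h^2-276hd+55d^2),$$
$$\begin{aligned}&Q-15d^2-w^2+(6a+13)h^2+\tfrac85w^2\\&\qquad=-\tfrac1{140}(14w-45d+30h)^2-\tfrac1{28}(464h^2-804hd+351d^2),\end{aligned}$$
$$Q|_{d=0}+(6a+13)h^2+\tfrac85w^2=-\tfrac1{10}(2w+15h)^2-\tfrac12h^2 .$$
The right sides are nonpositive, since $138^2<348\cdot55$ and $402^2<464\cdot351$. Thus
$$Q-\phi\le\begin{cases}-(6a-12)h^2&\text{on }K\cup D,\\-(6a+13)h^2-\frac85w^2&\text{on }B\cup W.\end{cases}$$
Now add $\psi$ from (11) and use $6a\ge18$. Then $\psi-\phi+Q$ is at most

- $0$ on $K$;
- $35z^2+10hz-(6a-17)h^2\le\lambda'z^2$ on $D$;
- $-\lambda z^2-\frac85w^2$ on $B$;
- $-\frac85w^2$ on $W$.

Here
$$\lambda=6a-2=\frac{40+8\mu}{1+2\mu},\qquad\lambda'=35+\frac{25}{6a-17}=\frac{900-720\mu}{25-22\mu}.$$

*4) Coordinates in $M$.* Here $v=0$. Maximize over $h$, use $a\ge3$, and substitute $w=g-r$:
$$\begin{aligned}R_i&=a(7hr-r^2-6h^2)+4rw+3hw-2w^2\\&\le\frac{25a}{24}r^2+\frac{23}4rw-\Big(2-\frac3{8a}\Big)w^2\\&\le\frac{25a}{24}r^2+\frac{23}4rw-\frac{15}8w^2\\&=-\frac{183-25a}{24}r^2+\frac{19}2rg-\frac{15}8g^2 .\end{aligned}$$
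Since $a\le7$, we may maximize over $r$. This gives $R_i\le\sigma g_i^2$, where
$$\sigma=\frac{1083}{366-50a}-\frac{15}8=\frac{1053+981\mu}{16+632\mu}.$$

*5) Summation.* The right side of (12) is at most
$$\lambda'\|z_D\|^2-\lambda\|z_B\|^2+\sigma\|g_M\|^2-\tfrac85\|w_{B\cup W}\|^2 .$$
By Lemma 2, this is nonpositive provided that $(1-\mu)\lambda'\le\lambda$ and $\sigma\mu\le\frac85(1+\mu)$. After clearing denominators, these two conditions follow from
$$\begin{aligned}&(40+8\mu)(25-22\mu)-(1-\mu)(1+2\mu)(900-720\mu)\\&\qquad=4(1-\mu)(5-21\mu)^2+4\mu(20-65\mu+81\mu^2)\ge0\end{aligned}$$
and
$$8(1+\mu)(16+632\mu)-5\mu(1053+981\mu)=128-81\mu+151\mu^2>0 .$$
Both hold on $[0,1]$, because $20-65\mu+81\mu^2$ and $128-81\mu+151\mu^2$ have negative discriminants. ∎
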